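# Providence Is Nearly Optimal in Ballots and Rounds for Narrow Two-Candidate Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Providence risk-limiting audit (RLA) of Broadrick, Vora and Zagórski requires less work than Bravo in simulations. We bound how much more work any ballot polling audit could save. We consider two-candidate contests sampled with replacement, and measure workload by the expected number of ballots plus an overhead for each round, when the announced tally is correct.

We first give an explicit lower bound on the workload of every RLA, valid at every margin. We then let the margin $m$ tend to zero, with the round overhead any fixed positive multiple of $1/m^2$. In this limit, Providence with suitable round sizes has at most $1.1$ times the optimal workload at every risk limit $\alpha\le 0.1$. For every $\alpha<1/2$, Providence at risk limit $2\alpha$ needs no more work than the best audit at risk limit $\alpha$. No constant in place of $2$ makes this true of Bravo.

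## 1 Introduction

A risk-limiting audit examines randomly chosen paper ballots until there is strong evidence that an announced election outcome is correct. If the outcome is wrong, the audit confirms it with probability at most the risk limit $\alpha$. Ballot polling audits need no special equipment, but a contest with margin $m$ requires on the order of $1/m^2$ ballots. Their efficiency therefore matters most in narrow contests.

Successive designs have reduced the work involved. We show that, when work is counted in ballots and rounds, little remains to be gained in narrow two-candidate contests by replacing the Providence stopping rule.

### 1.1 Background

Bravo [6] applies Wald's sequential test [12] to ballot polling. When ballots are drawn in rounds, its condition is checked either at the end of each round (EoR Bravo) or after every ballot in selection order (SO Bravo). Minerva [13] uses ratios of tail probabilities and a predetermined round schedule. Providence [3] also uses tail ratios, and stays risk-limiting when round sizes depend on earlier samples.

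Broadrick, Vora and Zagórski [3] also introduce a workload that charges for rounds as well as ballots. In their Virginia simulations, the workloads of SO and EoR Bravo are about $1.1$ and $1.3$ times that of Providence.

### 1.2 Open Questions in the Literature

These comparisons do not say whether a further design could save as much again. There is a specific reason to think it might. Providence keeps the ratio of risk spent to stopping probability below $\alpha$ in every round and after every history. An audit built for one round strategy needs this only on average, and can move risk to wherever it saves the most work.

Wald's bound leaves considerable room. At the scale of the Virginia example, even with the cost of one round added, it is more than a quarter below the workload of Providence. We know of no earlier bound on the distance between Providence and the optimal audit that holds across all round overheads.

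### 1.3 Our Contributions

We use the model of Section 2: two candidates, sampling with replacement, a nonrandom first round size, and a charge for ballots and rounds under the announced tally. Competing audits need not be strategy-proof. We prove the following.

1. An explicit lower bound on the workload of every RLA, at every margin (Theorem 1).
2. In the narrow-margin limit, Providence at risk limit $2\alpha<1$ needs no more work than any $\alpha$-RLA (Theorem 2). Bravo has no such guarantee with any constant (Proposition 1).
3. In the same limit, Providence at risk limit $\alpha\le0.1$ needs at most $1.1$ times the work of any $\alpha$-RLA (Theorem 3). At the scale of the Virginia example, the limiting factor is below $1.04$.

Items 2 and 3 hold for every fixed scaled round overhead, with round sizes for Providence that we specify.

### 1.4 Organization

Section 2 covers related work and the model. Section 3 proves the lower bound, Section 4 the factor $2$ in risk, and Section 5 the factor $1.1$ in workload. Section 6 concludes. Supporting lemmas and limit arguments are in Appendix A.

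## 2 Related work

The Lagrangian dynamic program for tests with a cost per stage is classical; see Schmitz [11] and Novikov [9]. Novikov computes optimal tests numerically for given parameters, and Dyrssen and Ekström [4] study a Brownian problem with costly observations. Our Lemma 1 is an instance of this theory.

Lorden [8] and Bartroff [1, 2] obtain multistage procedures that are asymptotically optimal as the stopping boundary recedes. In our results the risk limit stays fixed. Our Lemma 6 adapts Bartroff's use of Jensen's inequality for sampling with constant stopping probability [1, Lemma 2.1]. A hazard-rate condition on the optimal stage size also appears in [1].

Fischer and Ramdas [5] improve Wald's test by removing overshoot, without a charge for stages.

We now give the model, which follows [3]. There are two candidates and no irrelevant ballots. Draws are independent. Each is for the announced winner with probability $p_a=(1+m)/2$ under $H_a$, and $1/2$ under $H_0$. Here $0<m<1$, and $q_a=1-p_a$. Expectations are under $H_a$.

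**Definition 1 (Audit).** An audit begins with a round of fixed positive size. After each round it stops and confirms the outcome, or draws another round. These choices, including later round sizes, may depend on the ordered sample and on private randomness. Its *risk* is $\Pr[\text{stop}\mid H_0]$. It is an *$\alpha$-RLA* if its risk is at most $\alpha$.

**Definition 2 (Bravo and Providence).** A sample of $n$ ballots with $k$ for the winner has likelihood ratio $\sigma=(2p_a)^k(2q_a)^{n-k}$. Bravo stops when $\sigma\ge1/\alpha$. Suppose the earlier rounds have ratio $\sigma_{\rm prev}$, and the winner's tally $K$ in the current round equals $k$. Providence stops when
$$\omega=\sigma_{\rm prev}\,\frac{\Pr[K\ge k\mid H_a]}{\Pr[K\ge k\mid H_0]}\ge\frac1\alpha .$$

We use three facts from [3]. The ratio $\omega$ increases with $k$. It is at least the likelihood ratio of the cumulative sample. Providence has risk at most $\alpha$ under every strategy for choosing round sizes from earlier samples.

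**Definition 3 (Workload).** Let $E_b$ and $E_r$ be the expected numbers of ballots and rounds, with unit costs $w_b,w_r>0$. We rescale $w_bE_b+w_rE_r$ to
$$W=\delta E_b+cE_r,\qquad \delta=p_a\ln\frac1{1-m^2}\sim\frac{m^2}2,\qquad c=\frac{\delta w_r}{w_b}.$$
Let $W^*(\alpha)$ be the infimum of $W$ over all $\alpha$-RLAs. Let $W_P(\alpha)$ be its infimum over round strategies for Providence with risk limit $\alpha$.

One unit of $W$ is about $2/m^2$ ballots. The *narrow-margin limit* is $m\to0$ with $\alpha$ and $c$ fixed. The Virginia example of [3] has $m=0.053$ and $w_r/w_b=1000$, which gives $c$ between $1.4$ and $1.5$.

Write $A=\ln(1/\alpha)$. Wald's bound states that every $\alpha$-RLA has $E_b\ge A/(p_a\ln 2p_a+q_a\ln 2q_a)$. Hence $\delta E_b\ge A-o(1)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\Psi=1-\Phi$ and $h=\varphi/\Psi$. The hazard rate $h$ is convex, and $h'(z)=h(z)(h(z)-z)\in(0,1)$ [10].

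## 3 A lower bound for every audit

### 3.1 Pricing risk

Let $\xi_n$ be the value of $1/\sigma$ for $n$ fresh ballots, so $E\xi_n=1$. For a price $u\ge 0$, define
$$V_m(u)=\min\Big\{u,\ \inf_{\text{audits}}(W+u\cdot\text{risk})\Big\},\qquad Q_m(n,u)=c+\delta n+EV_m(u\xi_n).$$
The function $V_m$ is concave and nondecreasing. It grows at most logarithmically, by Lemma 7. So there is a largest $\theta_m$ with $V_m(\theta_m)=\theta_m$, and $V_m(u)=u$ on $[0,\theta_m]$.

**Lemma 1.** We have $V_m(u)=\min\{u,\min_{n\ge1}Q_m(n,u)\}$. Every audit with first round size $n$ satisfies
$$W+\lambda\cdot\text{risk}\ \ge\ Q_m(n,\lambda)\qquad\text{for all }\lambda>0. \tag{1}$$
Equality is attained by the following audit $\mathcal A(n,\lambda)$. After each round it computes the state $u=\lambda/\sigma$. It stops if $u\le\theta_m$, and otherwise draws a round whose size minimizes $Q_m(\cdot,u)$.

*Proof.* Condition on the first round. The risk is the expectation of $\xi_n$ times the conditional risk of the continuation. The continuation is a mixture of stopping and starting another audit, which gives (1). Attaching nearly optimal continuations to the finitely many first-round samples gives the equation for $V_m$.

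Iterate that equation for $\mathcal A(n,\lambda)$ and use $V_m\ge0$. The expected cost of the first $j$ rounds, plus $\lambda$ times the risk spent in them, is at most $Q_m(n,\lambda)$. Let $j\to\infty$. ∎

By continuity, $V_m=\min_nQ_m(n,\cdot)$ on all of $[\theta_m,\infty)$.

### 3.2 The bound

For $v\ge1$, let $\ell_v(u)=\min(u,v)+\ln^+(u/v)$. This is nondecreasing in $v$.

**Theorem 1.** For any $m$, $c$ and $\alpha$, put
$$v=\max\left\{1,\ \min_{n\ge1}\frac{c+\delta n+E\ln^+\xi_n}{1-E\min(\xi_n,1)}\right\}.$$
Then, for every $\lambda>0$,
$$W^*(\alpha)\ \ge\ \min_{n\ge1}\{c+\delta n+E\ell_v(\lambda\xi_n)\}-\lambda\alpha .$$

*Proof.* Let $u>\theta_m$, and let $n$ minimize $Q_m(\cdot,u)$. We have $V_m\le Q_m(n-1,\cdot)$, where $Q_m(0,\cdot)=c+V_m$. Averaging over one more ballot gives
$$V_m(u)-EV_m(u\xi_1)\ge\delta. \tag{2}$$

Write $V_m(u)=\int\min(u,y)\,\nu_m(dy)$. Here $\nu_m$ is the probability measure whose tail $\nu_m((a,\infty))$ is the right derivative of $V_m$ at $a$. The left side of (2) is $\int\Delta(u,y)\,\nu_m(dy)$, where
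$$\Delta(u,y)=\min(u,y)-\min(u/2,p_ay)-\min(u/2,q_ay).$$
This kernel is nonnegative and vanishes unless $2q_ay<u<2p_ay$. Direct integration gives
$$\int_0^\infty\Delta(u,y)\,\frac{du}{u^2}=-\tfrac12\ln(4p_aq_a)=\frac\delta{2p_a}.$$

For $a\ge\theta_m/(2p_a)$, integrate (2) against $du/u^2$ over $u>2p_aa$. Only $y>a$ contributes, so $\nu_m((a,\infty))\ge1/a$. It follows that $\theta_m\ge2p_a>1$ and $V_m\ge\ell_{\theta_m}$.

With $n$ optimal at $\theta_m$, we now have
$$\theta_m\ge c+\delta n+\theta_mE\min(\xi_n,1)+E\ln^+\xi_n .$$
Thus $\theta_m\ge v$ and $V_m\ge\ell_v$. Substitute this in (1). ∎

## 4 Providence at twice the risk limit

The audit $\mathcal A(n,\lambda)$ stops when its state falls to the threshold or below. Providence with risk limit $\beta$ also stops on that event if the mean state on the event is at most $\beta\lambda$. We show that, in the limit, optimal round sizes force this mean below $2$ in every round. The mean over the whole audit is $\lambda$ times the risk, and it is at least $1$. The factor $2$ is the ratio of these two bounds.

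### 4.1 The narrow-margin limit

For $t\ge0$, put $d=\sqrt{2t}$ and $\xi(t)=e^{-t-dZ}$, with $Z$ standard normal.

**Lemma 2.** Fix $c>0$. Every sequence $m\to0$ has a subsequence along which $\theta_m\to\theta$ and $V_m\to V$ locally uniformly. Put
$$Q(t,u)=c+t+EV(u\xi(t)),\qquad s(u)=uV'_+(u),\qquad T=\theta-s(\theta).$$
Along this subsequence the following hold.

(a) $V$ is concave, equals $u$ on $[0,\theta]$, and grows at most logarithmically. Also $T\ge c$.

(b) If $\delta n_m\to t$ and $u_m\to u$, then $Q_m(n_m,u_m)\to Q(t,u)$. We have $V\le Q(t,\cdot)$ for all $t$. For $u\ge\theta$ we have $V(u)=\min_tQ(t,u)$, and every minimizer is positive. Limits of scaled minimizers of $Q_m(\cdot,u_m)$ are minimizers of $Q(\cdot,u)$.

(c) $V(u)=\int\min(u,y)\,\nu(dy)$, where $\nu$ has mass $T/\theta$ at $\theta$ and $\nu(dy)\ge dy/y^2$ on $(\theta,\infty)$. In particular $s\ge1$ on $[\theta,\infty)$, $\theta>1$, and $V\ge\ell_\theta$.

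*Proof.* Appendix A. ∎

We work along such a subsequence. For $t>0$, let $z_y=\ln(u/y)/d-d/2$. Then $u\varphi(z_y+d)=y\varphi(z_y)$, and
$$E\min(u\xi(t),y)=u\Psi(z_y+d)+y\Phi(z_y).$$
The derivative of this expression in $t$ is $-y\varphi(z_y)/d$. Write $z=z_\theta$. Integrating against $\nu$ and using Lemma 2(c) gives
$$\partial_tQ(t,u)\ \le\ 1-\frac{T\varphi(z)}d-\Phi(z)\ =\ \Psi(z)\Big(1-\frac{Th(z)}d\Big). \tag{3}$$

Define the mean state on the stopping event, and the limiting risk, by
$$g(t,u)=E[u\xi(t)\mid u\xi(t)\le\theta]=\frac{\theta h(z)}{h(z+d)},\qquad r(t,u)=\partial_uQ(t,u)=\frac{Es(u\xi(t))}u. \tag{4}$$

**Lemma 3.** Let $0<\beta<1$, $t>0$ and $\lambda\ge2/\beta$. If $g(t,\lambda)<\beta\lambda$, then
$$\limsup W_P(\beta)\le Q(t,\lambda)-\lambda r(t,\lambda).$$

*Proof.* Providence uses the round sizes of $\mathcal A(\lceil t/\delta\rceil,\lambda)$. The hypothesis handles the first round, and Lemma 4 below handles the later ones. Appendix A gives the details. ∎

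### 4.2 Optimal rounds spend little risk

**Lemma 4.** If $u\ge\theta$, $t>0$ and $\partial_tQ(t,u)\ge0$, then $g(t,u)<2$. Moreover, $s\le2$ on $[\theta,\infty)$.

*Proof.* By (3), $Th(z)\le d$. Since $u\ge\theta$, we have $z\ge-d/2$, and Lemma 8 gives $h(z+d)>h(z)+d/2$. Hence $\theta/g>1+T/2$, that is,
$$g(t,u)<G:=\frac{2\theta}{2+T}.$$

Next we show that $s\le G$ on $[\theta,\infty)$. Let $t(u)$ be the least minimizer of $Q(\cdot,u)$. It is lower semicontinuous, hence measurable. The function $Q(t(u),\cdot)$ touches $V$ from above at $u$, so
$$s(u)\le Es(u\xi(t(u))). \tag{5}$$

Start at $u_0=u\ge\theta$ and set $u_{j+1}=u_j\xi(t(u_j))$, using independent normal variables. Stop at the first index $R\ge1$ with $u_R<\theta$. Iterating Lemma 2(b) gives $cER\le V(u)$, so $R$ is almost surely finite. Below $\theta$ we have $s(u)=u$, so iterating (5) gives
$$s(u)\le G+E[s(u_j);R>j].$$
The last term tends to zero, because $s\le V$ grows at most logarithmically, $E[u_j;R>j]\le u$, and $\Pr[R>j]\to0$.

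At $u=\theta$ we obtain $\theta-T\le2\theta/(2+T)$. This rearranges to $\theta T\le T(2+T)$. Since $T>0$, we have $\theta\le2+T$, and so $G\le2$. ∎

### 4.3 The factor two

**Theorem 2.** Fix $c>0$ and $\alpha$, and let $m\to0$.

(i) If $\alpha<1/2$, then $W_P(2\alpha)\le W^*(\alpha)+o(1)$.

(ii) If $\alpha\le1/(c+2)$, then $W_P(\alpha)\le W^*(\alpha)+1+o(1)$.

*Proof.* By Lemma 7, $W^*(\alpha)$ is bounded. It suffices to treat a subsequence as in Lemma 2 on which $W^*(\alpha)\to L$, and on which the scaled first round sizes of nearly optimal audits converge to some $t_0\ge0$. By (1),
$$L\ge Q(t_0,\lambda)-\lambda\alpha\qquad\text{for every }\lambda>0. \tag{6}$$

(i) By (6) and Lemma 3, it is enough to find $t>0$ and $\lambda\ge1/\alpha$ such that
$$g(t,\lambda)<2\alpha\lambda,\qquad r(t,\lambda)\ge\alpha,\qquad Q(t,\lambda)\le Q(t_0,\lambda). \tag{7}$$

If $1/\alpha\ge\theta$, take $\lambda=1/\alpha$ and $t=t(\lambda)$. Lemma 4 gives $g<2$, and (5) gives $\lambda r\ge s(\lambda)\ge1$. So (7) holds.

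Now suppose $1/\alpha<\theta$. For $\lambda\le\theta$ we have $z<0$, so $\lambda r\ge\Psi(z)g>g/2$. For such $\lambda$, the first two conditions of (7) therefore hold whenever $r=\alpha$. There are three cases.

*Case 1: $t_0=0$, or $t_0>0$ and $r(t_0,\theta)\ge\alpha$.* Take $\lambda=\theta$. For small $t>0$, (3) gives $\partial_tQ<0$. Also $r\ge\Psi(d/2)>\alpha$ for small $t$. Since $Q\to\infty$ as $t\to\infty$, there is a first positive $t\ge t_0$ at which $\partial_tQ\ge0$ or $r=\alpha$. Up to that point, $Q$ decreases and $r\ge\alpha$. If $r=\alpha$ there, we are done. Otherwise Lemma 4 gives $g<2<2\alpha\theta$.

*Case 2: $t_0>0$ and $r(t_0,\theta)<\alpha\le r(t_0,1/\alpha)$.* Keep $t=t_0$. By continuity, some $\lambda\in[1/\alpha,\theta]$ has $r(t_0,\lambda)=\alpha$.

*Case 3: $t_0>0$ and $r(t_0,1/\alpha)<\alpha$.* Take $\lambda=1/\alpha$. Since $\lambda<\theta$, we have $r\to1$ as $t\to0$. Decrease $t$ from $t_0$ until $r$ first equals $\alpha$. It remains to show that $\partial_tQ>0$ along the way, where $S:=\lambda r<1$.

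The heat equation $\partial_tQ=1+u^2\partial_u^2Q$ and differentiation of the normal density give
$$\partial_tQ=1-S-\frac{E[Z\,s(\lambda\xi(t))]}d .$$
We have $s(u)<S$ for $u<S$, and $s(u)\ge\min(u,1)\ge S$ for $u\ge S$. Let $Z_0$ be the value of $Z$ at which $\lambda\xi(t)=S$. Since $\xi(t)$ decreases in $Z$ and $Es(\lambda\xi(t))=S$,
$$-E[Z\,s(\lambda\xi(t))]=E\big[(Z_0-Z)\big(s(\lambda\xi(t))-S\big)\big]\ge0 .$$
Hence $\partial_tQ\ge1-S>0$, which proves (i).

(ii) Lemma 4 gives $V(u)\le\min(u,\theta)+2\ln^+(u/\theta)$. We have
$$E\min(\xi(2),1)=2\Psi(1)<0.32,\qquad E\ln^+\xi(2)=2(\varphi(1)-\Psi(1))<0.17.$$
Thus $\theta\le Q(2,\theta)\le c+2.34+0.32\,\theta$, and so $\theta<2(c+2)\le2/\alpha$.

Apply Lemma 3 with $\beta=\alpha$, $\lambda=2/\alpha$ and $t=t(\lambda)$. Its hypothesis holds by Lemma 4. Since $\lambda r\ge1$, it gives $\limsup W_P(\alpha)\le V(\lambda)-1$. By (6), $L\ge V(\lambda)-2$. ∎

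### 4.4 Comparison with Bravo

**Proposition 1.** Fix $\alpha,\beta\in(0,1)$. For every sufficiently large $c$, and then all sufficiently small $m$, SO and EoR Bravo with risk limit $\beta$ have workload at least $W^*(\alpha)+\ln c$, whatever their round sizes.

*Proof.* Let $f(t)$ be the probability that Brownian motion with drift $1$ and variance parameter $2$ stays below $\ln(1/\beta)$ until time $t$. Its first-passage density gives $\ln f(t)\sim-t/4$ as $t\to\infty$. By Donsker's theorem, a first round of scaled size $t$ fails to stop either version of Bravo with limiting probability at least $f(t)$. The limiting workload is therefore at least
$$c+\min_t\{t+cf(t)\}\ge c+3.5\ln c$$
for large $c$.

For comparison, draw a first round of scaled size $2\ln c$, and stop if the one-sided binomial test rejects at level $\alpha/2$. The limiting probability of failure is $\Phi(\Psi^{-1}(\alpha/2)-2\sqrt{\ln c})$, which is $o(1/c)$ as $c\to\infty$. After a failure, apply Lemma 7 to fresh ballots with $u=2/\alpha$. This is an $\alpha$-RLA with limiting workload at most $c+2\ln c+1$ for large $c$. ∎

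## 5 Audit workload at the same risk limit

Theorem 2(ii) gives the factor $1.1$ whenever it applies and the optimal workload is at least $10$. We cover the remaining parameters with closed-form bounds.

### 5.1 Every audit

For parameters $\eta>0$ and $z\ge-\eta$, define
$$v=1+\frac{2\eta\Phi(\eta)}{\varphi(\eta)},\qquad c_0=v(2\Phi(\eta)-1)-2\eta(\varphi(\eta)+\eta\Phi(\eta)),$$
$$d=(v-1)h(z),\qquad \lambda=ve^{dz+d^2/2},$$
$$M=\tfrac12d^2+\lambda\Psi(z+d)+v\Phi(z)+d(\varphi(z)+z\Phi(z)).$$

**Lemma 5.** If $c\ge c_0$, $c>0$ and $\alpha\le\alpha_0<1$, then
$$\liminf_{m\to0}W^*(\alpha)\ge A+\gamma,\qquad\text{where }\gamma=c_0+M-\lambda\alpha_0-\ln(1/\alpha_0).$$

*Proof.* For $u\ge v$, let $M(u)=\min_t\{t+E\ell_v(u\xi(t))\}$. Put $\tilde d=\sqrt{2t}$ and $\tilde z=\ln(u/v)/\tilde d-\tilde d/2$. For $\ell_v$, the calculation in (3) is an equality, with $\theta=v$ and $T=v-1$. The ratio $h(\tilde z)/\tilde d$ decreases from $\infty$ to $0$ as $t$ increases. So the unique minimizer solves $\tilde d=(v-1)h(\tilde z)$.

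At $u=\lambda$ the solution is $(\tilde z,\tilde d)=(z,d)$, which gives $M(\lambda)=M$. At $u=v$ it is $(-\eta,2\eta)$, which gives $M(v)=v-c_0$.

Let $t$ minimize $Q(\cdot,\theta)$, and write $\xi=\xi(t)$. From $V\ge\ell_\theta$ and $M(v)=v-c_0$,
$$\theta\ge c+t+\theta E\min(\xi,1)+E\ln^+\xi,\qquad v\le c+t+vE\min(\xi,1)+E\ln^+\xi .$$
Subtracting gives $\theta\ge v$, so $V\ge\ell_v$. By (6), $L\ge c_0+M(u)-u\alpha$ for all $u\ge v$.

At the minimizer for $M(u)$ we have $h(\tilde z+\tilde d)\le h(\tilde z)+\tilde d=vh(\tilde z)$. The envelope theorem therefore gives
$$uM'(u)=\Psi(\tilde z)\frac{vh(\tilde z)}{h(\tilde z+\tilde d)}+\Phi(\tilde z)\ge1 .$$
Take $u=\lambda\alpha_0/\alpha$, for which $M(u)\ge M+\ln(\alpha_0/\alpha)$. ∎

**Table 1.** Instances of Lemma 5. The entries are direct evaluations of the formulas above. The columns $v$ and $\lambda$ are approximate and are included as a check.

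| $\alpha_0$ | $\eta$ | $z$ | $v$ | $\lambda$ | $c_0\le$ | $\gamma\ge$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.3 | 0.7 | 1.972 | 10.42 | 0.126 | 0.382 |
| 0.1 | 0.5 | 0 | 2.964 | 10.12 | 0.438 | 1.049 |
| 0.1 | 0.75 | −0.5 | 4.852 | 12.46 | 1.332 | 2.486 |
| 0.1 | 1 | −0.9 | 7.954 | 13.52 | 3.264 | 5.029 |
| 0.1 | 1.4 | −1.4 | 18.190 | 18.19 | 11.23 | 14.067 |
| 0.02 | 0.5 | 0.35 | 2.964 | 47.27 | 0.438 | 1.149 |
| 0.02 | 0.75 | −0.25 | 4.852 | 57.54 | 1.332 | 2.747 |
| 0.02 | 1 | −0.7 | 7.954 | 64.80 | 3.264 | 5.476 |

### 5.2 Providence with constant stopping probability

We analyze the limiting form of the schedule in [3] that stops with conditional probability $p$ in each round. Put $z=\Psi^{-1}(p)$ and
$$X(d)=\ln\frac{\Psi(z)}{\Psi(z+d)}=\int_z^{z+d}h(y)\,dy .$$
For a parameter $\zeta>z$, put $d_0=\zeta-z$ and $d_*=2h(-z)$, and define
$$b=\frac{d_0+h(z)}{h(\zeta)}-1,\qquad a=\Big(\tfrac12d_0^2+d_0h(z)-(1+b)X(d_0)\Big)^+,$$
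$$\kappa=1-\frac{h(-z)}{h(z+d_*)},\qquad \rho=\frac p{1-(1-p)\kappa}.$$
Since $h'<1$, we have $b>0$.

**Lemma 6.** If $(1+b)h'(\zeta)\ge1$, then for all $\alpha\in(0,1)$ and $c>0$,
$$\limsup_{m\to0}W_P(\alpha)\le B_0+B_1A+c/p,$$
where $B_0=a+b(1-\rho)X(d_*)$ and $B_1=1+b\rho$.

*Proof.* We analyze the limiting process. Appendix A justifies the passage to the limit.

The deficit $x=\ln(1/(\alpha\sigma))$ starts at $x_1=A$. At deficit $x$, take $d=X^{-1}(x)$ and draw a round of scaled size $d^2/2$. The new deficit is $x-d^2/2-dZ$. The tail ratio of the round is $\Psi(Z)/\Psi(Z+d)$, so Providence stops exactly when $Z\ge z$. The number of rounds $R$ is thus geometric with mean $1/p$.

Given stopping, the mean new deficit is $-J(x)$. Given continuing, it is $F(x)$. These functions are
$$J(x)=\tfrac12d^2+dh(z)-x,\qquad F(x)=x-\tfrac12d^2+dh(-z).$$

First, $J(x)\le a+bx$. As a function of $d$, the difference $J-bx$ starts at zero and has the concave derivative $d+h(z)-(1+b)h(z+d)$. This derivative vanishes at $d_0$ and has nonpositive slope there. The maximum of $J-bx$ is therefore attained at $0$ or at $d_0$, and equals $a$.

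Second, $F$ is increasing and concave. Its derivative in $d$ is $h(z+d)-d+h(-z)$. This is positive because $h(y)>y$, and decreasing because $h'<1$. Also $X^{-1}$ is increasing and concave. The point $x_*=X(d_*)$ is fixed by $F$, with $F'(x_*)=\kappa\in(0,1)$. Hence $F(x)\le x_*+\kappa(x-x_*)$.

Whether a round stops is independent of its starting deficit. By induction,
$$E[x_j\mid R\ge j]\le x_*+\kappa^{j-1}(A-x_*).$$
Summing with weights $p(1-p)^{j-1}$ gives $Ex_R\le(1-\rho)x_*+\rho A$.

The sum of the terms $dZ$ over all rounds is absolutely integrable and has mean zero. The expected total scaled size is therefore
$$A+EJ(x_R)\le A+a+b\big((1-\rho)x_*+\rho A\big).\qquad∎$$

The hypothesis of Lemma 6 holds if $\zeta=3$ and $b\ge0.08$, or if $\zeta=2$ and $b\ge0.13$.

### 5.3 The factor 1.1

**Theorem 3.** For every $\alpha\le0.1$ and every $c>0$,
$$\limsup_{m\to0}\frac{W_P(\alpha)}{W^*(\alpha)}\le1.1 .$$

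*Proof.* The workload of a fixed audit is affine in $c$ with slope at least $1$, and its risk does not depend on $c$. So the bounds of Table 1 may be interpolated linearly in $c$, starting from Wald's bound $\gamma=0$ at $c=0$. They also extend with slope $1$ beyond $c=11.23$.

Table 2 lists seven regions, with an instance of Lemma 6 for each. We use the rows of Table 1 with $\alpha_0=0.02$ in the two regions that begin at $A=\ln50$, and the rows with $\alpha_0=0.1$ elsewhere.

**Table 2.** Instances of Lemma 6. The last column bounds the ratio of the upper bound to the lower bound at the corners of each region.

| $c$ | $A$ | $p$ | $\zeta$ | $b\approx$ | $B_0\le$ | $B_1\le$ | ratio $\le$ |
|---|---|---|---|---|---|---|---|
| [0, 0.126] | [ln 10, ∞) | 0.3 | 3 | 0.107 | 0.062 | 1.068 | 1.096 |
| [0.126, 0.438] | [ln 10, ∞) | 0.4 | 3 | 0.131 | 0.081 | 1.088 | 1.099 |
| [0.438, 1.332] | [ln 10, ln 50] | 0.6 | 2 | 0.221 | 0.134 | 1.169 | 1.097 |
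| [0.438, 1.332] | [ln 50, 9] | 0.5 | 3 | 0.157 | 0.150 | 1.113 | 1.093 |
| [1.332, 3.264] | [ln 10, ln 50] | 0.7 | 2 | 0.273 | 0.228 | 1.223 | 1.083 |
| [1.332, 3.264] | [ln 50, 7.3] | 0.7 | 3 | 0.225 | 0.429 | 1.184 | 1.093 |
| [3.264, 11.23] | [ln 10, 5] | 0.8 | 2 | 0.345 | 0.401 | 1.301 | 1.099 |

Both bounds are affine in $(c,A)$ on each region, so it suffices to check the corners. For the two unbounded regions we also use $B_1<1.1$.

Next suppose $c\ge11.23$ and $A\le\ln(c+2)$. The lower bound is $A+c+2.837$. Lemma 6 with $p=0.95$ and $\zeta=2$ has $b\approx0.582$ and gives the upper bound $1.245+1.561A+c/0.95$. The ratio is at most $1.1$ provided that
$$0.461A\le1.875+0.047c .$$
This holds because $\ln(c+2)\le1.51+0.1c$.

At every remaining point, $A\ge\ln(c+2)$ and the lower bound exceeds $10$. Theorem 2(ii) completes the proof. ∎

For example, take $\alpha=0.1$ and $c=1.4$. In the limit, Wald's bound plus one round gives $3.70$. Table 1 raises this to $4.87$, while Providence with $p=0.7$ needs at most $5.05$. The ratio of our two bounds is below $1.04$ throughout $1.4\le c\le1.5$.

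## 6 Conclusion

Consider two-candidate contests with workload counted in ballots and rounds. In the narrow-margin limit, at risk limits up to $0.1$, no audit saves more than one eleventh of the workload of a well-planned Providence audit. This remains true for audits that give up strategy-proofness or use selection order.

We have not shown that the constants in Theorems 2 and 3 are best possible, and we give no rate of convergence in $m$. Theorem 1 can be evaluated at any particular margin. The model excludes container overheads, switching to a full hand count, sampling without replacement, the use of reported subtotals, and incorrect announced tallies. Our bounds leave room for larger savings in those settings.

## A Proofs

**Lemma 7.** Let $u\ge1$. Draw rounds of $\lceil1/\delta\rceil$ ballots until the likelihood ratio of these ballots is at least $u$. This audit has risk at most $1/u$ and workload at most $C(1+c)(1+\ln u)$. The constant $C$ depends only on $m$ and stays bounded as $m\to0$.

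*Proof.* The risk is the expectation of $1/\sigma$ at stopping, which is at most $1/u$. Let $Y$ be the log likelihood ratio of one round. Lorden's inequality [7] bounds the expected overshoot of a random walk with steps $Y$ by $E(Y^+)^2/EY$. With Wald's identity, this gives
$$E_r\le\frac{\ln u}{EY}+\frac{EY^2}{(EY)^2}.$$
Each round costs at most $c+1+\delta$. As $m\to0$, we have $EY\to1$ and $EY^2\to3$. ∎

Since $\omega\ge\sigma$, Providence with risk limit $\beta$ can use these rounds to finish from any sample. Its expected further cost is at most $C(1+c)(1+\ln^+(1/(\beta\sigma)))$. We call this the *fallback*.

**Lemma 8.** If $d>0$ and $z\ge-d/2$, then $h(z+d)-h(z)>d/2$.

*Proof.* By convexity of $h$, it suffices to prove $h(y)-h(-y)>y$ for $y=d/2$. This is equivalent to
$$f(y):=\frac{\varphi(y)(2\Phi(y)-1)}y-\Phi(y)\Psi(y)>0 .$$
We have $f(\infty)=0$ and
$$f'(y)=\frac{\varphi(y)}{y^2}\big(2y\varphi(y)-(2\Phi(y)-1)\big)<0.\qquad∎$$

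**Proof of Lemma 2.** The functions $V_m$ are $1$-Lipschitz and, by Lemma 7, share a logarithmic upper bound. Hence the thresholds $\theta_m\ge c$ are bounded, and the Arzelà–Ascoli theorem gives the subsequence.

(a) The concave function $\min_nQ_m(n,\cdot)$ is at least $c$ at $0$ and equals $\theta_m$ at $\theta_m$. Therefore
$$V_m(u)\le\theta_m+(1-c/\theta_m)(u-\theta_m)\qquad\text{for }u\ge\theta_m.$$
In the limit this gives $T\ge c$. The other claims pass directly to the limit.

(b) One ballot contributes to $\ln\sigma$ a term of size $O(m)$, with mean asymptotic to $\delta$ and variance asymptotic to $2\delta$. So $\xi_{n_m}$ converges in distribution to $\xi(t)$ when $\delta n_m\to t$. The logarithmic bound and $E\xi_n=1$ give uniform integrability, and hence $Q_m\to Q$.

Scaled minimizers are bounded when $u_m$ is bounded, since $Q_m(n,u)\ge\delta n$ and $Q_m(1,u)\le c+\delta+u$. The minima therefore converge, and limits of minimizers are minimizers. Finally, $Q(0,u)=c+V(u)>V(u)$, so $0$ is not a minimizer for $u\ge\theta$.

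(c) The representation and the atom at $\theta$ follow from (a). At almost every $u>\theta$, the concave function $V$ has a second derivative, and $-V''$ is the density of the absolutely continuous part of $\nu$. Let $t$ minimize $Q(\cdot,u)$ at such a point. The smooth function $Q(t,\cdot)$ touches $V$ from above there, and
$$0=\partial_tQ=1+u^2\partial_u^2Q .$$
Hence $V''(u)\le-1/u^2$. The singular part of $\nu$ is nonnegative, so $\nu(dy)\ge dy/y^2$. This gives $V'_+(u)=\nu((u,\infty))\ge1/u$ for $u\ge\theta$, and $\theta=T+s(\theta)>1$. ∎

**Proof of Lemma 3.** Let $n=\lceil t/\delta\rceil$, and let $r_m$ be the risk of $\mathcal A(n,\lambda)$. By Lemma 1, $r_m$ is a supergradient of the concave function $Q_m(n,\cdot)$ at $\lambda$. These functions converge to the differentiable function $Q(t,\cdot)$, so $r_m\to r(t,\lambda)$. The workload of $\mathcal A(n,\lambda)$ thus tends to $Q(t,\lambda)-\lambda r(t,\lambda)$.

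In each round, this audit stops on an event of the form $K\ge k_{\min}$. Let $g_m$ be the mean new state given that event and the earlier rounds. By change of measure, the Providence ratio at $k_{\min}$ is $\lambda/g_m$. So if $g_m\le\beta\lambda$, Providence stops in that round whenever $\mathcal A(n,\lambda)$ does.

In the first round, $g_m\to g(t,\lambda)<\beta\lambda$. Fix $U>\sup_m\theta_m$. We claim that, for small $m$, also $g_m\le\beta\lambda$ in every later round that starts at a state in $(\theta_m,U]$.

Suppose not, and take a sequence of violations. Along a subsequence, their states converge to some $u\ge\theta$ and their scaled round sizes converge to a minimizer $t'>0$ of $Q(\cdot,u)$. The limiting stopping probability is positive, so $g_m\to g(t',u)$. By Lemma 4, $g(t',u)<2\le\beta\lambda$, a contradiction.

Let Providence follow the round sizes of $\mathcal A(n,\lambda)$, and switch to the fallback if a round ends at a state above $U$. The state is a nonnegative martingale with mean $\lambda$, and $1/(\beta\sigma)=u/(\beta\lambda)\le u$. So the fallback adds an expected cost of at most
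$$C(1+c)\,\lambda\,\sup_{u>U}\frac{1+\ln u}u .$$
Let $m\to0$ and then $U\to\infty$. ∎

**The limit in Lemma 6.** Fix $j$, and put $\tau(x)=X^{-1}(x)^2/2$. In each of the first $j$ rounds, draw $\lceil\tau(x)/\delta\rceil$ ballots at deficit $x$. Then use the fallback. While Providence continues, its deficit is positive because $\omega\ge\sigma$.

The function $\tau$ is continuous, and the limiting stopping boundary $Z=z$ has probability zero. By the central limit theorem and induction, the deficits and stopping decisions of these $j$ rounds converge in distribution to those of the limiting process.

Their costs are uniformly integrable, since $\tau(x)\le a+(1+b)x$ and $e^x$ is a martingale with mean $1/\alpha$. The same holds for the bound $C(1+c)(1+x)$ on the cost of the fallback. In the limit, the fallback therefore contributes at most a constant times
$$E[1+x_{j+1};R>j]=O((1-p)^j).$$
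Let $j\to\infty$. ∎
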